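# LOOP CLOSURE AND THE LIMITS OF EXPLORATION IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Behavior data leave some action effects of a world model undetermined, and probes must supply them. With observed states, the squared error of these effects is inversely proportional to the probe energy $\mathcal E$. With learned states, strong probes produce observations on which the encoder was never trained. We determine what energy is then worth, for linear Gaussian latent dynamics and an unknown observation map. Given $N$ passive transitions, $n$ probe transitions and a sufficiently accurate encoder, the ambiguity left by the best adaptive policy is an explicit ellipsoid, up to a constant scale factor. Some effects keep the rate $1/\mathcal E$. The others have the rate $1/\min\{\mathcal E,n\log N\}$, which retraining the representation cannot improve. With one-step probes and no redundant actuators, every missing effect is slow, and we find the exact asymptotic risk and optimal design. With long episodes in a controllable system, slow effects exist exactly when some mode is neither excited nor sensed by the behavior controller. Our policy learns large action sequences whose effects cancel, so that it reads the encoder only on familiar states. It can reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ transitions where one-step policies and fixed designs need polynomially many.

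## 1 INTRODUCTION

A planner asks a world model about actions that its training data may never have varied. The usual remedy is to train on a large behavior dataset and then add a small number of exploratory transitions. Each added transition is more informative when its action perturbation is larger. However, the outcome of a large perturbation is measured by an encoder that was fitted to the behavior data. We need to know how accurately any exploration policy can learn action effects under this conflict, and which policy does so.

Anonymous (2027) study this problem for linear Gaussian latent dynamics. They characterize the action effects that behavior data leave open. With exact states, they show that probes of total energy $\mathcal E$ estimate these effects with minimax risk of order $1/\mathcal E$, and they derive the optimal allocation. With learned states, their upper bound grows exponentially in the probe energy, while their lower bound remains that of the exact-state problem. This leaves open whether the loss belongs to their analysis, their probes, or the problem itself. We close the gap up to constants, over all adaptive policies and at every episode length.

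The main idea is that an unfamiliar observation does not reveal how far the state has moved, whereas a familiar one reveals that it has come back. Far from the behavior data, a change in an action effect can be absorbed by a small smooth change in the observation map. A single probe therefore gains little from moving the state more than about $\sqrt{2\log N}$ behavior standard deviations. A sequence of probes whose effects cancel avoids this limit. Its final state has exactly the behavior distribution, however large the probes were, and any error in the cancellation grows with their amplitude. We call such a sequence a *loop*. We show that loops and the recorded reactions of the behavior controller account, up to constants, for all the information that keeps growing with energy.

We make three contributions.

1. **Determining the ambiguity that survives exploration.** We give an explicit quadratic form on the missing action effects. No policy detects a change on which this form is small, and one policy estimates the dynamics with an error on which it is bounded (Theorem 1). An eigenvector test on quantities fixed by the behavior data decides whether slow effects remain at long horizons (Proposition 3).
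2. **Exploring by closing loops.** We learn all loops with squared error $O(1/\mathcal E)$ from $O(\log^2\mathcal E)$ transitions. This step needs only a feature correlated with the state, and its error has no floor from representation error (Theorem 5). Adaptivity is necessary for this transition count (Proposition 6).
3. **Solving one-step design in learned coordinates.** With abundant passive data, we obtain the exact local minimax constant. The unknown observation map adds one constraint to the classical design problem, and the optimal probes can use directions that the behavior data already cover (Theorem 7).

## 2 Related Work and Motivation

### 2.1 Related Work

**Exploration with learned states.** Klindt et al. (2026) and Zhang et al. (2026) use Hermite expansions to show when predictive objectives recover Gaussian states. Closest to our work, Anonymous (2027) add partial action coverage and probe design. We adopt their model, their identified set and their moment identities. You et al. (2026) derive an optimal exploration width from an upper bound on planning error. Mhammedi et al. (2020) learn linear quadratic control from nonlinear observations at a polynomial rate, given a class containing the true decoder. These works do not give the minimax value of probe energy under an unknown observation map. We treat the encoder as a black box of known accuracy, in the spirit of Balakrishnan et al. (2023).

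**Experiment design and nonlinear sensors.** The limits of active identification have been studied extensively for observed states (Wagenmaker & Jamieson, 2020; Chatzikiriakos et al., 2025; Ulusarslan et al., 2026). Gaussian inputs identify a linear system behind an unknown output nonlinearity up to a change of basis (Bussgang, 1952; Westwick & Verhaegen, 1996). Annabi et al. (2026) use large inputs when the nonlinearity is a known saturation. In one dimension, the Gaussian copula model already shows how an unknown transformation limits the information about a regression slope (Klaassen & Wellner, 1997). Our lower bound allows partial calibration by passive data and arbitrary adaptive trajectories.

**Loops and error amplification.** Loop closure is a standard source of constraints in mapping (Lu & Milios, 1997). Gu et al. (2026) train video world models on action cycles that are known in advance, whereas our loops must be learned. Repeatedly measuring a magnified residual is the idea of Schalkwijk & Kailath (1966), also used for one-bit sensing by Baraniuk et al. (2017). Our repetition schedule follows robust phase estimation (Kimmel et al., 2015). Gate set tomography has a related division into parameters that can and cannot be amplified (Nielsen et al., 2021).

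### 2.2 From Error Bounds to Limits on Exploration

Corollary 37 of Anonymous (2027) shows that their error bound is smallest at a finite energy. This does not exclude a better estimator, an encoder retrained on the probes, or a policy that extends the known region gradually. A limit on exploration must cover all three. It should also distinguish among action effects, because a planner may need some of them more accurately than others. We therefore characterize the whole set of effects that remain ambiguous.

## 3 Setting and estimation target

A *system* is a tuple $(A,B,K,\Sigma)$ with latent dimension $d$ and action dimension $p$. Write $M=A+BK$, and assume $Q:=I-MM^\top-B\Sigma B^\top\succ0$. An episode starts from an independent $Z_0\sim\mathcal N(0,I_d)$ and follows

$$U_t=KZ_t+E_t+x_t,\qquad Z_{t+1}=AZ_t+BU_t+\xi_t,\qquad X_t=g(Z_t). \tag{1}$$

The noises $E_t\sim\mathcal N(0,\Sigma)$ and $\xi_t\sim\mathcal N(0,Q)$ are independent. The learner chooses the probes $x_t$ and observes $X_t$ and $U_t$. The unknown measurable map $g$ has a measurable left inverse. A *world* is a system together with $g$. Throughout, $Z$ denotes a standard Gaussian vector.

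Let $S=\operatorname{range}\Sigma\ne\mathbb R^p$, with orthogonal projector $P_S$. We allow $S=\{0\}$. Put

$$\mathcal D=\{D\in\mathbb R^{d\times p}:DP_S=0\}.$$

For $D\in\mathcal D$, replacing $(A,B)$ by $(A-DK,B+D)$ preserves $M$, $Q$ and the law of every unprobed episode. These pairs form the identified fiber of Anonymous (2027, Theorem 2).

**Policies.** The learner receives $N$ independent unprobed transitions. It then runs episodes of length between $1$ and $H\le\infty$, using at most $n$ transitions and total energy $\sum\|x_t\|^2\le\mathcal E$. Probes and resets may be randomized and may depend on all previous data, including raw observations. Any form of representation retraining is therefore allowed. We assume $2\le n\le N$.

**Encoder.** The learner also receives a fixed encoder $h$. With $f=h\circ g$ and $J=\mathbb E[f(Z)Z^\top]$, we say that $h$ has *accuracy* $\Delta$ if

$$\mathbb E\|f(Z)-Z\|^2\le\Delta,\qquad \|J-J^\top\|_F\le\Delta. \tag{2}$$

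The second condition only fixes the rotation of the latent coordinates, since the rotation best aligned with $h$ makes $J$ symmetric. We assume no continuity of $f$.

**Loops.** For $D\in\mathbb R^{d\times p}$ define

$$\mathcal C_j(D)=[D,\ MD,\ \dots,\ M^{j-1}D],\qquad k=\min\{H,d+1\},$$

with $\mathcal C_0$ empty. Each state splits into an unprobed part and a displacement,

$$Z_t=Z_t^0+m_t,\qquad Z_t^0\sim\mathcal N(0,I_d),\qquad m_0=0,\quad m_{t+1}=Mm_t+Bx_t. \tag{3}$$

If $\mathbf x\in\mathbb R^{kp}$ lists $k$ probes from last to first, then $m_k=\mathcal C_k(B)\mathbf x$. A *loop* is an element of $\ker\mathcal C_k(B)$. Let $\Pi$ be the orthogonal projector onto this kernel.

A system is *$\kappa$-regular* if $Q\succeq I/\kappa$ and all nonzero singular values of $K$, $\Sigma$, $\mathcal C_{k-1}(B)$ and $\mathcal C_k(B)$ lie in $[1/\kappa,\kappa]$. Every system is regular for some $\kappa\ge3$. Fix such a $\kappa$ and a failure probability $\delta\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,p,\kappa,\delta$. Unmarked matrix norms are operator norms.

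## 4 The Ambiguity That Survives Exploration

Suppose the action matrix changes by $D$ while $M$ stays fixed. A former loop $\mathbf x$ now misses its endpoint by $\mathcal C_k(D)\mathbf x$. The controller's mean reaction to earlier probes changes by $K\mathcal C_{k-1}(D)$. Define

$$\omega(D)^2=\|\mathcal C_k(D)\Pi\|_F^2+\|K\mathcal C_{k-1}(D)\|_F^2,\qquad s=\min\{\mathcal E,\ n\log N\},$$

and the information form

$$\boxed{\ \mathcal I(D)=\mathcal E\,\omega(D)^2+s\,\|D\|_F^2.\ } \tag{4}$$

**Theorem 1** (The fiber after optimal exploration)**.** *There are constants $c,C$ such that the following hold for every $H$.*

*(a) Take any $\kappa$-regular system and any observation map $g$, and let $h$ be its left inverse. For every $D\in\mathcal D$ with $\mathcal I(D)\le c$, there is a smooth diffeomorphism $\Phi$ of $\mathbb R^d$ with these properties.*

- *The map $\Phi-\mathrm{id}$ is $C\|D\|_F$-Lipschitz and vanishes on the ball of radius $\sqrt{\log N}$.*
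- *The encoder $h$ has accuracy $N^{-\kappa}$ in the world with system $(A-DK,B+D,K,\Sigma)$ and observation map $g\circ\Phi^{-1}$.*
- *Under every policy, the laws of all data in this world and in the original world are within total variation distance $\delta$.*

*(b) Suppose that*

$$\Delta\le\kappa N^{-1/2},\qquad n\Delta\le N^{-1/\kappa},\qquad C\le\mathcal E\le N,\qquad n\ge C\log^2\mathcal E. \tag{5}$$

*There is one policy with the following guarantee in every $\kappa$-regular world where $h$ has accuracy $\Delta$. With probability at least $1-\delta$, its output $(\widehat A,\widehat B)$ is within $CN^{-1/2}$ of $(A-DK,B+D)$ for some $D\in\mathcal D$ with $\mathcal I(D)\le C$.*

Optimal exploration thus shrinks the fiber to the ellipsoid $\{D\in\mathcal D:\mathcal I(D)\le1\}$, up to a constant scale factor. Episodes longer than $d+1$ can improve only that factor. The proofs are in Appendices A to C.

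The two worlds in (a) share their observation map on the region covered by the behavior data. Their disagreement concerns the visible consequences of ordinary actions from ordinary states. For a query $(z,u)$ with $e=u-Kz$, put

$$\varrho(e)=\max\{\|De\|:D\in\mathcal D,\ \mathcal I(D)\le1\}.$$

Part (a) gives indistinguishable worlds whose predicted means differ by $c\varrho(e)$. Part (b) answers all queries simultaneously with error at most $C\varrho(e)+CN^{-1/2}(\|z\|+\|u\|)$.

The encoder conditions in (5) hold, for example, when $\Delta=N^{-1/2}$, $n\le N^{0.4}$ and $\kappa\ge10$. Under their spectral condition, Anonymous (2027, Proposition 13) obtain this order of accuracy from uniform deviation and optimization errors of order $N^{-1/2}$. The restriction $\mathcal E\le N$ loses nothing in the order of the Frobenius error when $B\neq0$ and $\Delta\ge1/N$, because no amount of energy gives squared error $o(1/N)$ (Remark 11).

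Call $\mathcal D_{\rm slow}=\{D\in\mathcal D:\omega(D)=0\}$ the space of *slow effects*.

**Corollary 2** (Two minimax rates)**.** *Fix a $(\kappa/2)$-regular system for which $\mathcal C_{k-1}(B)$ and $\mathcal C_k(B)$ have full rank. Let $\varepsilon_\star$ be the smallest Frobenius error in the action matrix that a policy can guarantee with probability $0.9$. The guarantee is over all $\kappa$-regular systems in a sufficiently small fixed neighborhood and all pairs $(g,h)$ of accuracy $\Delta\ge N^{-\kappa}$. Under (5), as $\mathcal E\to\infty$,*

$$\varepsilon_\star^2\asymp\begin{cases}1/\mathcal E,&\mathcal D_{\rm slow}=\{0\},\\[2pt] 1/\min\{\mathcal E,\ n\log N\},&\mathcal D_{\rm slow}\ne\{0\},\end{cases}$$

*with constants depending on the system and $\kappa$.*

## 5 Slow Effects and Hidden Modes

Which rate applies depends on the episode length and on the behavior controller.

**Proposition 3** (When slow effects exist)**.**

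*(a) If $\mathcal C_k(B)$ is injective, then $\mathcal D_{\rm slow}\ne\{0\}$. If $H=1$ and $B$ is injective, then $\mathcal D_{\rm slow}=\mathcal D$.*

*(b) If $(A,B)$ is controllable and $H\ge d+1$, then*

$$\mathcal D_{\rm slow}=\{\Gamma B:\ \Gamma M=M\Gamma,\ \ \Gamma BP_S=0,\ \ K\Gamma=0\}. \tag{6}$$

*This space is nonzero exactly when there are $\lambda\in\mathbb C$ and nonzero $u,w\in\mathbb C^d$ with*

$$w^\top M=\lambda w^\top,\quad w^\top BP_S=0,\qquad Mu=\lambda u,\quad Ku=0. \tag{7}$$

In the terms of Hautus (1969), condition (7) says that one eigenvalue is both uncontrollable from the behavior noise and unobservable by the controller. It involves only $M$, $BP_S$ and $K$. The behavior law therefore determines whether the missing effects can all be learned at the exact-state rate, although it does not determine the effects.

For action-free data, $K=0$ and $\Sigma=0$, so $D=B$ is slow at every horizon. Such data improve the rate for the overall strength of the actions from $1/n$ to at best $1/(n\log N)$.

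**Example 4** (Weak coupling to an excited coordinate)**.** Let $d=p=2$, $B=I$, $K=0$, $\Sigma=\operatorname{diag}(1/4,0)$, and

$$A=\begin{pmatrix}1/2&0\\ \gamma&1/4\end{pmatrix},\qquad |\gamma|\le\tfrac14,\qquad D=\begin{pmatrix}0&d_1\\0&d_2\end{pmatrix}.$$

For $H\ge2$, the loops are spanned by time shifts of the sequences that apply $y$ and then $-Ay$. Hence $\omega(D)\asymp\|AD-DA\|_F\asymp|d_1|+|\gamma d_2|$. Theorem 1 gives squared errors of order $1/\mathcal E$ for $d_1$ and $1/(\gamma^2\mathcal E+s)$ for $d_2$, uniformly in $\gamma$. The coupling lets a loop balance the unknown actuator against the known one.

## 6 Loop Closure and Action Effect Estimation

To close a loop, the learner must detect a small shift of the final state away from the behavior distribution. A crude feature is enough for this.

**Theorem 5** (Loop closure without state recovery)**.** *Let the system be $\kappa$-regular, and let $g$ be any measurable map. Suppose a known feature $\phi$ with values in $\mathbb R^d$ satisfies*

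$$\mathbb E\|\phi(g(Z))\|^2\le\beta^2,\qquad \sigma_{\min}\big(\mathbb E[\phi(g(Z))Z^\top]\big)\ge1/\beta .$$

*Let constants also depend on $\beta$. For $\mathcal E\ge C$, a policy using no passive data, energy at most $\mathcal E$ and at most $C\log^2\mathcal E$ transitions returns $\widehat\Pi$ and $\widehat Y$ such that, with probability at least $1-\delta$,*

$$\|\widehat\Pi-\Pi\|+\|\widehat Y-K\mathcal C_{k-1}(B)\|\le C\mathcal E^{-1/2}. \tag{8}$$

*If $(A,B)$ is controllable and $H\ge d+1$, these outputs also yield $(\Theta A\Theta^{-1},\Theta B)$ to within $C\mathcal E^{-1/2}$, for some $\Theta$ with $\|\Theta\|+\|\Theta^{-1}\|\le C$.*

The policy starts with approximate loops at small amplitude. In each round it measures how far they miss, corrects them, and doubles the amplitude. The final displacement stays small throughout. The nonlinearity of the feature then causes only a small relative error in each correction, so it leaves no error floor. Observations in the middle of a loop are never used.

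The policy of Theorem 1(b) combines three sources. Passive data give estimates $\widehat M,\widehat K,\widehat P,\widehat B_S$ of $M,K,P_S,BP_S$. Theorem 5 gives $\widehat\Pi$ and $\widehat Y$. One-step probes with displacement $O(\sqrt{\log N})$ give a direct estimate $\widetilde B$. With $\widehat{\mathcal C}_j$ formed from $\widehat M$, let $\widehat B$ minimize the convex quadratic

$$N\|B'\widehat P-\widehat B_S\|_F^2+\mathcal E\|\widehat{\mathcal C}_k(B')\widehat\Pi\|_F^2+\mathcal E\|\widehat K\widehat{\mathcal C}_{k-1}(B')-\widehat Y\|_F^2+s\|B'-\widetilde B\|_F^2 \tag{9}$$

over $\|B'\|\le\kappa$, and set $\widehat A=\widehat M-\widehat B\widehat K$. The policy does not need to know which effects are slow.

With exact states, a fixed design attains the rate $1/\mathcal E$ in $p$ transitions. In learned coordinates this fails.

**Proposition 6** (Fixed designs)**.** *Let $K=0$ and $Q\succeq I/\kappa$. Fix all probes and episode lengths in advance, with no limit on energy or horizon. For every $D\in\mathcal D$ there are $t,t'\in[0,1]$ with*

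$$t'-t\ge c\,n^{-5/2}(\log N)^{-1/2},$$

*and two worlds with action matrices $B+tD$ and $B+t'D$ whose data laws are within total variation distance $\delta$. One encoder has accuracy $N^{-\kappa}$ in both worlds.*

Consider estimating the action matrix to accuracy $\varepsilon$ near Example 4 with $\gamma=1/4$. Take $N=\mathcal E=C\varepsilon^{-2}$ and $\Delta=N^{-1/2}$. The results above give the following transition counts, and both lower bounds persist with unlimited energy.

| Policy class | Transitions |
|---|---|
| Adaptive one-step probes | $\Omega\big(\varepsilon^{-2}/\log(1/\varepsilon)\big)$ |
| Fixed probes, any episode length | $\Omega\big(\varepsilon^{-2/5}/\log^{1/5}(1/\varepsilon)\big)$ |
| Adaptive two-step loops | $O\big(\log^2(1/\varepsilon)\big)$ |

## 7 Optimal One-Step Design in Learned Coordinates

We now return to the one-step protocol of Anonymous (2027) and determine its leading constant. Fix a system with injective $B$, and let $V\in\mathbb R^{p\times q}$ have orthonormal columns spanning $S^\perp$. Let $\mathfrak R$ be the minimax value of $\mathbb E\|\widehat D-D\|_F^2$ over all policies with $H=1$. The maximum is over the systems $(A-DK,B+D,K,\Sigma)$ with $D\in\mathcal D$ and $\|D\|_F\le\rho$, and over all pairs $(g,h)$ of accuracy $\Delta$.

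**Theorem 7** (Exact local minimax risk)**.** *Let $n,\mathcal E\to\infty$ with $\log n=o(\log N)$ and $N^{-1}\le\Delta\le N^{-1+o(1)}$. Let $\rho\to0$ with $\rho^2s\to\infty$. Then $\mathfrak R=(1+o(1))\operatorname{tr}(Q)\,\mathcal V$, where*

$$\mathcal V=\min\big\{\operatorname{tr}[(V^\top GV)^{-1}]:\ G\succeq0,\ \ \operatorname{tr}G\le\mathcal E,\ \ \operatorname{tr}(BGB^\top)\le2n\log N\big\}. \tag{10}$$

*With $W_\alpha=(1-\alpha)I/\mathcal E+\alpha B^\top B/(2n\log N)$,*

$$\mathcal V=\max_{0\le\alpha\le1}\big\{\operatorname{tr}[(V^\top W_\alpha^{-1}V)^{-1/2}]\big\}^2, \tag{11}$$

*and an optimal $G$ has range $W_\alpha^{-1}S^\perp$ for a maximizing $\alpha$.*

Here $G$ is the Gram matrix of the probes. Without its last constraint, (10) is the exact-state design problem with unit action costs. The whole asymptotic cost of the unknown observation map is a budget of $2\log N$ on the mean squared displacement per probe. For $N=10^6$, this formula corresponds to about $5.3$ behavior standard deviations.

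When the new constraint is slack, learning the representation costs nothing to first order. When $\alpha>0$, the optimal probes leave $S^\perp$ unless $BS$ and $BS^\perp$ are orthogonal. They spend energy on covered actions to cancel part of the displacement caused by the uncovered ones.

## 8 Conclusion

For linear Gaussian world models with an unknown observation map, we determined up to constants which action effects remain ambiguous after optimal exploration. Effects that break a loop or change the controller's reaction are learned at the exact-state rate. For all other effects, passive data extend the useful energy per probe only logarithmically.

The results are theoretical and have a definite scope. They assume stationary resets, a controller that stays active during probing, and latent dynamics that remain linear at large amplitude. The bounds match under (5), and we have not optimized their dependence on dimension or conditioning. The lower bounds require an observation class that permits small smooth deformations away from the data. A correctly specified parametric class may extrapolate further.

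## A Indistinguishable worlds

We deform the observation map outside a ball so that it absorbs the change in the action matrix.

Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1,\infty)$. For $R>0$ define

$$\tau(z)=\chi(\|z\|-R)\,z/\|z\|,\qquad \tau(0)=0. \tag{12}$$

This map is smooth and vanishes on the ball $\mathbb B_R$ of radius $R$. Its radial and tangential derivatives lie in $[0,1]$, so it is $1$-Lipschitz. Also, $\tau(z)$ is a multiple of $z$ with factor in $[0,1]$, and $\|z-\tau(z)\|\le R+1$.

In this appendix take $R^2=C_0\log N$, with $C_0\ge1$ so large that for all $N\ge2$,

$$\mathbb E\big[(1+\|Z\|^2)\mathbf 1\{\|Z\|\ge R\}\big]\le\delta N^{-\kappa-2}/8. \tag{13}$$

Draw in advance the initial states and noises for $n$ episodes of length $n$. Let $\zeta$ be the largest norm among their $n(n+1)$ unprobed states. It bounds every $\|Z_t^0\|$ that any policy encounters. By (13), $\mathbb E\zeta^2\le R^2+1$. With probability at least $1-\delta/2$, we have $\zeta<R$ and all $2N$ passive states lie in $\mathbb B_R$.

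### A.1 The information cost of a deformation

**Lemma 8** (One transition)**.** *Let $\xi\sim\mathcal N(0,Q)$ with $I/\kappa\preceq Q\preceq I$. If $w$ is smooth and $\eta$-Lipschitz with $\eta\le1/(2\sqrt\kappa)$, then*

$$\mathrm{KL}\big(\operatorname{law}(\xi+w(\xi))\,\|\,\mathcal N(0,Q)\big)\le\tfrac\kappa2\,\mathbb E\|w(\xi)\|^2+d\kappa\eta^2 .$$

*Proof.* Put $\bar w(z)=Q^{-1/2}w(Q^{1/2}z)$. Its Jacobian has norm at most $\sqrt\kappa\,\eta\le1/2$, so $\mathrm{id}+\bar w$ is a diffeomorphism. By change of variables, the divergence equals

$$\mathbb E\big[\tfrac12\|\bar w(Z)\|^2+Z^\top\bar w(Z)-\log\det(I+\nabla\bar w(Z))\big].$$

Gaussian integration by parts replaces the middle term by $\operatorname{tr}\nabla\bar w(Z)$. For $\|L\|\le1/2$, the logarithmic series gives

$$|\operatorname{tr}L-\log\det(I+L)|\le\|L\|_F^2\sum_{j\ge2}2^{2-j}/j\le\|L\|_F^2.$$

The claim follows. □

Let $\mathcal R=\operatorname{range}\mathcal C_{k-1}(B)$, with orthogonal projector $P$. Every state at which an action is taken has $m_t\in\mathcal R$. For $H\le d+1$ this holds because $t\le k-1$. For larger $H$ it follows from the Cayley–Hamilton theorem.

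**Lemma 9** (A whole experiment)**.** *Let $Q\succeq I/\kappa$ and $D\in\mathcal D$, and let $h$ be a left inverse of $g$. Let $v$ be smooth, $\eta$-Lipschitz with $\eta\le1/(2\sqrt\kappa)$, and zero on $\mathbb B_R$. Suppose $Kv(z)=0$ whenever $\|(I-P)z\|\le R$, and put $\Phi=\mathrm{id}+v$.*

*Then $h$ has accuracy $N^{-\kappa}$ in the world with system $(A-DK,B+D,K,\Sigma)$ and observation map $g\circ\Phi^{-1}$. Under any policy, its data law $\mathbb P_1$ and the original data law $\mathbb P_0$ satisfy $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\delta/2+\sqrt{\mathsf K/2}$, where*

$$\mathsf K=\tfrac\kappa2\,\mathbb E_0\sum\|v(Z_{t+1})-Mv(Z_t)-Dx_t\|^2+nd\kappa\eta^2 \tag{14}$$

*and the sum runs over the policy's transitions.*

*Proof.* The diffeomorphism $\Phi$ fixes $\mathbb B_R$ pointwise, and $\|\Phi^{-1}(z)-z\|\le2\eta\|z\|\le\|z\|$. In the new world $f=\Phi^{-1}$. Both quantities in (2) are therefore at most $2\mathbb E[\|Z\|^2\mathbf 1\{\|Z\|\ge R\}]\le N^{-\kappa}$.

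In both worlds $X=g(h(X))$, so we may record $y=h(X)$ in place of $X$. The latent state is $y$ in the original world and $\Phi(y)$ in the new one. Call a data record *good* if its passive and reset values of $y$ lie in $\mathbb B_R$, and $\|(I-P)y\|\le R$ wherever an action is taken. By (3) and (13), the record is good with $\mathbb P_0$-probability at least $1-\delta/2$.

The passive and reset laws of the two worlds agree when restricted to $\mathbb B_R$. Where $Kv(y)=0$, both worlds generate $U=Ky+E+x$. Since $DE=0$, the next value $y^+$ in the new world then satisfies

$$\Phi(y^+)\sim\mathcal N\big(Ay+BU+Mv(y)+Dx,\ Q\big). \tag{15}$$

Define an auxiliary law $\widetilde{\mathbb P}$ that uses (15) for every transition of the policy, and uses the original world for passive data, resets and actions. It agrees with $\mathbb P_1$ on good records. Hence

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\delta/2+\mathrm{TV}(\mathbb P_0,\widetilde{\mathbb P}).$$

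Under $\mathbb P_0$ we have $y^+=Ay+BU+\xi$. Subtracting the mean in (15) from $\Phi(y^+)$ leaves $\xi+w(\xi)$, where $w(\xi)=v(y^+)-Mv(y)-Dx$. Lemma 8 and the chain rule give $\mathrm{KL}(\mathbb P_0\|\widetilde{\mathbb P})\le\mathsf K$. Pinsker's inequality completes the proof. □

### A.2 Constructing the deformation

**Lemma 10** (Approximate symmetry)**.** *For a $\kappa$-regular system and any $D$, there is a matrix $\Gamma$ with*

$$\|\Gamma\|\le C\|D\|_F,\qquad K\Gamma P=0,\qquad \|\Gamma B-D\|+\|(\Gamma M-M\Gamma)P\|\le C\omega(D).$$

*Proof.* Write $\omega=\omega(D)$, and note that $\omega\le C\|D\|_F$. Let $\Gamma_0=\mathcal C_k(D)\mathcal C_k(B)^\dagger$. Then $\Gamma_0\mathcal C_k(B)=\mathcal C_k(D)(I-\Pi)$, so $\|\Gamma_0M^jB-M^jD\|\le\omega$ for $j<k$.

Since $\|K\mathcal C_{k-1}(D)\|\le\omega$, it follows that $\|K\Gamma_0\mathcal C_{k-1}(B)\|\le C\omega$. Multiplying by $\mathcal C_{k-1}(B)^\dagger$ gives $\|K\Gamma_0P\|\le C\omega$.

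Set $\Gamma=\Gamma_0-K^\dagger K\Gamma_0P$. Then $K\Gamma P=0$, $\|\Gamma\|\le C\|D\|_F$, and $\|\Gamma M^jB-M^jD\|\le C\omega$ for $j<k$. For $j\le k-2$,

$$(\Gamma M-M\Gamma)M^jB=(\Gamma M^{j+1}B-M^{j+1}D)-M(\Gamma M^jB-M^jD).$$

Thus $\|(\Gamma M-M\Gamma)\mathcal C_{k-1}(B)\|\le C\omega$. Multiplying again by the pseudoinverse proves the last bound. □

*Proof of Theorem 1(a).* If $\mathcal E\le n\log N$, take $v=0$. Then $\mathsf K\le\kappa\mathcal E\|D\|_F^2/2\le C\mathcal I(D)$.

Otherwise $s=n\log N$. With $\Gamma$ from Lemma 10, set

$$v(z)=\Gamma\big[\tau(Pz)+\tau((I-P)z)\big].$$

This field is smooth, zero on $\mathbb B_R$, and $\|\Gamma\|$-Lipschitz. Since $\|D\|_F^2\le c/s$, we have $\|\Gamma\|\le1/(2\sqrt\kappa)$ for small $c$. If $\|(I-P)z\|\le R$, then $v(z)\in\Gamma\mathcal R$ and $Kv(z)=0$. Lemma 9 therefore applies.

Write $v(Z_t)=\Gamma m_t+r_t$. By (3) and (12), $\|r_t\|\le\|\Gamma\|(2R+2+\zeta)$. Using $m_t=Pm_t$ at each transition,

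$$v(Z_{t+1})-Mv(Z_t)-Dx_t=(\Gamma M-M\Gamma)Pm_t+(\Gamma B-D)x_t+r_{t+1}-Mr_t .$$

The bound $Q\succeq I/\kappa$ implies $\|M\|^2\le1-1/\kappa$. Young's convolution inequality in each episode then gives $\sum\|m_t\|^2\le C\mathcal E$, whatever the episode lengths. Consequently

$$\mathsf K\le C\mathcal E\omega(D)^2+Cn\log N\,\|D\|_F^2=C\mathcal I(D).$$

In both cases, a small enough $c$ makes $\sqrt{\mathsf K/2}\le\delta/2$. □

*Proof of Proposition 6.* Under the action matrix $B+tD$, the displacement after the $i$-th transition is $a_i+tb_i$. The vectors $a_i,b_i$ are fixed, and $b_i$ follows recursion (3) with $D$ in place of $B$. Add $a_0=b_0=0$ for the resets.

For each pair with $b_i\ne b_j$, let $t_{ij}\in\mathbb R$ minimize the distance between the two displacements. This distance is at least $|t-t_{ij}|\,\|b_i-b_j\|$ for all $t$. There are at most $n^2$ pairs, so some $t\in[0,1/2]$ is at distance at least $1/\Lambda$ from every $t_{ij}$, where $\Lambda=5n^2$. For this $t$, the map $a_i+tb_i\mapsto b_i$ is well defined and $\Lambda$-Lipschitz.

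A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant (Kirszbraun, 1934). Convolve an extension with a smooth probability density supported in the unit ball, and subtract the resulting value at zero. This gives a smooth $\Lambda$-Lipschitz map $u$ with $u(0)=0$ and $\|u(a_i+tb_i)-b_i\|\le2\Lambda$.

Apply Lemma 9 to the system with action matrix $B+tD$, the perturbation $\epsilon D$, and $v=\epsilon\,u\circ\tau$. Its condition on $K$ is vacuous. At a state with displacement $a_i+tb_i$, the value of $v$ is within $\epsilon\Lambda(R+3+\zeta)$ of $\epsilon b_i$. The terms $\epsilon b_i$ cancel $\epsilon Dx_t$ in (14) by their recursion. Hence $\mathsf K\le Cn\epsilon^2\Lambda^2\log N$. Take $\epsilon=c\,n^{-5/2}(\log N)^{-1/2}$, which also meets the Lipschitz condition, and put $t'=t+\epsilon$. □

*Remark* 11 (Energy beyond $N$). Compare a world with an exact encoder to the world with system $(A,(1+\epsilon)B,K/(1+\epsilon),\Sigma)$ and observation map $z\mapsto g(z/(1+\epsilon))$. In the coordinate $h(X)$, they have the same action rule and conditional means. Their reset and noise covariances differ by $O(\epsilon)$. The divergence under any policy is thus $O((N+n)\epsilon^2)$, and the encoder has accuracy $d\epsilon^2$ in the second world. Taking $\epsilon=cN^{-1/2}$ shows that error of order $\|B\|_FN^{-1/2}$ is unavoidable when $\Delta\ge1/N$.

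## B Learning loops

We use a standard consequence of Weyl's inequality and the pseudoinverse bound of Wedin (1973). Suppose the nonzero singular values of $\Xi$ are at least $\sigma$, and $\|\widetilde\Xi-\Xi\|\le\eta\le\sigma/4$. Removing the singular values of $\widetilde\Xi$ below $\sigma/2$ gives a matrix $\widehat\Xi$ with

$$\operatorname{rank}\widehat\Xi=\operatorname{rank}\Xi,\qquad\|\widehat\Xi-\Xi\|\le2\eta,\qquad\|\widehat\Xi^\dagger-\Xi^\dagger\|\le8\eta/\sigma^2. \tag{16}$$

Write $\ell_m(z)=\exp(m^\top z-\|m\|^2/2)$ for the density of $Z+m$ relative to $Z$. Then $\mathbb E\ell_m(Z)^b=\exp(b(b-1)\|m\|^2/2)$.

*Proof of Theorem 5.* Write $\mathcal C=\mathcal C_k(B)$.

**Step 1. Linear response of the feature.** Set $\phi$ to zero wherever its norm exceeds $b$. By Hölder's and Markov's inequalities, this changes $\mathbb E[\phi(g(Z))Z^\top]$ by at most $\beta(\mathbb E\|Z\|^4)^{1/4}(\beta/b)^{1/2}$. Choose a large constant $b$ and divide the truncated feature by $b$. We may now assume that $\|\phi\|\le1$, and that $J_\phi=\mathbb E[\phi(g(Z))Z^\top]$ has singular values in $[\sigma,1]$ for a known constant $\sigma>0$.

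Let $F(m)=\mathbb E\phi(g(Z+m))=\mathbb E[\phi(g(Z))\ell_m(Z)]$. For $\|m\|\le1$,

$$\mathbb E(\ell_m(Z)-1-m^\top Z)^2=e^{\|m\|^2}-1-\|m\|^2\le\|m\|^4.$$

Cauchy–Schwarz gives

$$\|F(m)-F(0)-J_\phi m\|\le\|m\|^2. \tag{17}$$

Put $\Xi=J_\phi\mathcal C$. It has the same kernel as $\mathcal C$, and its nonzero singular values are at least $\sigma/\kappa$.

**Step 2. One measurement.** Let $L$ have at most $kp$ columns, each a probe sequence. Run each column and the zero sequence for $r$ episodes. Let $\mathsf M_r(L)$ collect the average final features of the columns, each minus the average for the zero sequence. Suppose $\|\mathcal CL\|_F\le a\le1$. By (17) and Hoeffding's inequality,

$$\|\mathsf M_r(L)-\Xi L\|_F\le2a^2 \tag{18}$$

except with conditional probability $Ce^{-cra^4}$, given the past. We will choose a small constant $a$ and then a large constant $r_0$. The constants in Steps 3 and 4 depend on neither. In those steps, assume that (18) holds for each measurement whose premise is met.

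**Step 3. Initialization.** Measure $L=aI/(\kappa\sqrt d)$ with $r_0$ repetitions. After rescaling, this estimates $\Xi$ to within $Ca$. For small $a$, (16) yields $\widehat\Xi$ of the correct rank with $\|\widehat\Xi-\Xi\|+\|\widehat\Xi^\dagger-\Xi^\dagger\|\le Ca$.

If its kernel is zero, set $\widehat\Pi=0$ and go to Step 6. Otherwise let $L_0$ have orthonormal columns spanning that kernel. For small $a$, we have $\|\mathcal CL_0\|_F\le\|\Xi L_0\|_F/\sigma\le Ca\le1$.

**Step 4. Doubling.** For $j=0,\dots,j_\star-1$, use $r_j=r_0(j_\star-j)$ repetitions and set

$$Y_j=\frac{\mathsf M_{r_j}(a2^jL_j)}{a2^j},\qquad L_{j+1}=L_j-\widehat\Xi^\dagger Y_j .$$

We claim that $\|\mathcal CL_j\|_F\le2^{-j}$. If this holds at $j$, then (18) gives $\|Y_j-\Xi L_j\|_F\le2a2^{-j}$. Since $\mathcal C\Xi^\dagger\Xi=\mathcal C$,

$$\mathcal CL_{j+1}=\mathcal C(\Xi^\dagger-\widehat\Xi^\dagger)\Xi L_j+\mathcal C\widehat\Xi^\dagger(\Xi L_j-Y_j).$$

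The Frobenius norm of the right side is at most $Ca2^{-j}\le2^{-j-1}$ for small $a$. This proves the claim.

The increments satisfy $\|L_{j+1}-L_j\|_F\le C2^{-j}$, so all $\|L_j\|_F$ are below a known constant $C_1$. The policy stops if this bound ever fails, which keeps it within budget on every outcome.

Since $L_0^\top\widehat\Xi^\dagger=0$, we have $L_0^\top L_j=I$ and $\sigma_{\min}(L_j)\ge1$. Let $\widehat\Pi$ project onto the range of $L_{j_\star}$. It has the same rank as $\Pi$, so

$$\|\widehat\Pi-\Pi\|=\|(I-\Pi)\widehat\Pi\|\le\kappa\|\mathcal C\widehat\Pi\|\le\kappa2^{-j_\star}.$$

**Step 5. Budgets.** The total failure probability is at most $C\sum_{i\ge1}e^{-cr_0ia^4}$, which is below $\delta/2$ for large $r_0$. The energy is at most $C+C\sum_j(j_\star-j)4^j\le C_24^{j_\star}$, and the number of transitions is at most $Cj_\star^2$. Choose the largest $j_\star$ with $C_24^{j_\star}\le\mathcal E/2$. Then $2^{-j_\star}\le C\mathcal E^{-1/2}$ and $j_\star\le C\log\mathcal E$.

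**Step 6. Controller reactions.** Put $\alpha^2=\mathcal E/(2kp)$. For each basis vector $e_i$ of $\mathbb R^{(k-1)p}$, run one episode with probes $\alpha e_i$ followed by a zero probe. Its last action is

$$U_{k-1}=\alpha K\mathcal C_{k-1}(B)e_i+KZ_{k-1}^0+E_{k-1}.$$

Use $U_{k-1}/\alpha$ as column $i$ of $\widehat Y$. This step uses energy at most $\mathcal E/2$. Markov's inequality, with failure probability $\delta/2$, completes (8).

**Step 7. Realization.** Suppose $(A,B)$ is controllable and $k=d+1$. Then $(M,B)$ is controllable, so $\mathcal C_d(B)$ has rank $d$. Let $\Lambda$ have $d$ orthonormal rows spanning the range of $I-\widehat\Pi$, and put $\Theta=\Lambda\mathcal C^\dagger$. Then

$$\Theta\mathcal C=\Lambda(I-\Pi)=\Lambda+O(\mathcal E^{-1/2}),$$

so $\|\Theta\|\le\kappa$ and $\sigma_{\min}(\Theta)\ge1/(2\kappa)$.

Following Ho & Kalman (1966), let $\Lambda_0$ be the first block of $\Lambda$, $\Lambda_-$ its first $d$ blocks, and $\Lambda_+$ its last $d$ blocks. They approximate $\Theta B$, $\Theta\mathcal C_d(B)$ and $\Theta M\mathcal C_d(B)$. By (16), $\Lambda_+\Lambda_-^\dagger$ and $\widehat Y\Lambda_-^\dagger$ are within $C\mathcal E^{-1/2}$ of $\Theta M\Theta^{-1}$ and $K\Theta^{-1}$. The required pair is $\big((\Lambda_+-\Lambda_0\widehat Y)\Lambda_-^\dagger,\ \Lambda_0\big)$. □

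## C Action effect estimation

The next lemma applies the moment identities of Anonymous (2027) in learned coordinates. Their Theorem 22 has an encoder term of order $\sqrt\Delta$. Orthogonality of the nonlinear encoder error reduces the bias to order $\Delta$.

**Lemma 12** (Passive estimates)**.** *Suppose the system is $\kappa$-regular, $N\ge C$, and $h$ has accuracy $\Delta\le\kappa N^{-1/2}$. With probability at least $1-\delta/3$, the passive data give $M$, $K$, $P_S$ and $BP_S$ to within $CN^{-1/2}$.*

*Proof.* Write $f(z)=f_0+Jz+e(z)$, with $e$ orthogonal to all affine functions under the Gaussian law. Then $\|J-I\|_F^2+\mathbb E\|e(Z)\|^2\le\Delta$. Up to a constant vector, an encoded passive triple is $W+\mathbf e$, where

$$W=(JZ_0,\ U_0,\ JZ_1),\qquad \mathbf e=(e(Z_0),\ 0,\ e(Z_1)).$$

The conditional means of $W$ given $Z_0$ and given $Z_1$ are linear. Hence $\mathbb E[W\mathbf e^\top]=0$.

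Split $W\mathbf e^\top$ according to whether $\|W\|\le N^{1/4}$. The first part has second moment at most $2\Delta N^{1/2}\le2\kappa$. By Cauchy–Schwarz, the second has expected norm at most $(2\Delta\,\mathbb E\|W\|^6/N)^{1/2}$. Centering each part shows that the sample average of $W\mathbf e^\top$ has expected norm at most $CN^{-1/2}$.

The sample average of $\mathbf e\mathbf e^\top$ has expected norm at most $2\Delta$. The Gaussian part has sampling error $O(N^{-1/2})$, and subtracting the sample mean contributes $O(1/N)$. By Markov's inequality, the centered sample covariance of the encoded triples is within $CN^{-1/2}$ of $\operatorname{Cov}(W)$ with probability at least $1-\delta/3$.

Let $\widehat J$ be the positive square root of its first diagonal block. By (2), $J$ is within $\Delta$ of a symmetric matrix whose eigenvalues are at least $1/2$. The square root is Lipschitz on matrices bounded below, so $\|\widehat J-J\|\le CN^{-1/2}$. Undoing $\widehat J$ estimates the covariance of $(Z_0,U_0,Z_1)$ to the same order. Now use

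$$K=\mathbb E[U_0Z_0^\top],\quad M=\mathbb E[Z_1Z_0^\top],\quad\Sigma=\mathbb E[U_0U_0^\top]-KK^\top,\quad B\Sigma=\mathbb E[Z_1U_0^\top]-MK^\top.$$

Applying (16) to $\Sigma$ gives the estimates of $P_S=\Sigma\Sigma^\dagger$ and $BP_S=(B\Sigma)\Sigma^\dagger$. □

*Proof of Theorem 1(b).* By (5), $N\ge C$, so we may assume $\Delta\le1/4$. Theorem 5 then applies to $\phi=h$ with $\beta=\sqrt d+1$. Run it with energy $\mathcal E/2$ and failure probability $\delta/3$. By (5), it uses at most $n/2$ transitions.

For the direct estimate, put $\alpha^2=\min\{\mathcal E/n,\ \kappa^{-3}\log N\}$. Apply each probe $\alpha e_i$, $i\le p$, in $\lfloor n/(2p)\rfloor$ one-step episodes. This uses at most half of each budget. The displacement $m=\alpha Be_i$ satisfies $\|m\|^2\le\kappa^{-1}\log N$. Cauchy–Schwarz with $\ell_m$ gives

$$\mathbb E\|f(Z+m)-(Z+m)\|\le(\Delta e^{\|m\|^2})^{1/2}\le(\Delta N^{1/\kappa})^{1/2}\le n^{-1/2}.$$

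Let column $i$ of $\widetilde B$ be the average of $h(X_1)/\alpha$. Then $\mathbb E\|\widetilde B-B\|_F\le C/(\alpha\sqrt n)\le Cs^{-1/2}$. By Markov's inequality, a bound of this order holds with probability at least $1-\delta/3$.

Work on the intersection of this event with those of Theorem 5 and Lemma 12. If every estimate in (9) is replaced by its target, the objective becomes

$$\mathcal L(B')=N\|(B'-B)P_S\|_F^2+\mathcal I(B'-B).$$

Because $\mathcal E\le N$, the square roots of (9) and of $\mathcal L$ differ by at most $C$, uniformly over $\|B'\|\le\kappa$. The true $B$ is feasible and $\mathcal L(B)=0$. Therefore $\mathcal L(\widehat B)\le C$.

Put $D=(\widehat B-B)(I-P_S)\in\mathcal D$. The remainder $D'=(\widehat B-B)P_S$ has norm at most $CN^{-1/2}$, so $\mathcal I(D')\le C\mathcal E\|D'\|_F^2\le C$. Since $\sqrt{\mathcal I}$ is a norm, $\mathcal I(D)\le C$. Finally,

$$\widehat A=M-(B+D)K+O(N^{-1/2})=A-DK+O(N^{-1/2}). \qquad\square$$

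## D Geometry of slow effects

*Proof of Corollary 2.* Take $\delta=0.1$. Theorem 1(b) always gives squared error at most $C/s$. Ranks are locally constant among $\kappa$-regular systems, so $\Pi$ and $P_S$ vary continuously. If $\mathcal D_{\rm slow}=\{0\}$, then $\omega(D)\ge c\|D\|_F$ on the fiber throughout a neighborhood. The squared error is then at most $C/\mathcal E$.

For the lower bounds, choose $D\in\mathcal D$ with $\|D\|_F^2=c/\mathcal E$, or $D\in\mathcal D_{\rm slow}$ with $\|D\|_F^2=c/s$. Theorem 1(a) applies for small $c$. Under (5), $D\to0$ as $\mathcal E\to\infty$. By the full rank assumption, the alternative is eventually $\kappa$-regular and lies in the neighborhood. An estimator with error below $\|D\|_F/2$ with probability $0.9$ in both worlds would force total variation at least $0.8$, a contradiction. □

*Proof of Proposition 3.* (a) Injectivity gives $\Pi=0$ and $kp\le d$. The conditions $KM^ju=0$ for $0\le j\le k-2$ are $(k-1)p<d$ linear equations, so they have a solution $u\ne0$. For nonzero $y\in S^\perp$, the matrix $uy^\top$ is slow. When $k=1$, both terms of $\omega$ vanish identically.

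(b) Here $P=I$. If $D$ is slow, Lemma 10 gives $\Gamma$ with $\Gamma B=D$, $\Gamma M=M\Gamma$ and $K\Gamma=0$. Also $\Gamma BP_S=DP_S=0$. Conversely, any $\Gamma$ in (6) satisfies $\mathcal C_j(\Gamma B)=\Gamma\mathcal C_j(B)$, so $\Gamma B$ is slow. This identity and controllability also show that $\Gamma B=0$ only if $\Gamma=0$.

Given (7), the real and imaginary parts of $uw^\top$ satisfy the conditions in (6), and at least one is nonzero. Conversely, let $\Gamma\ne0$ satisfy them. Its complex range is $M$-invariant and lies in $\ker K$. Choose an eigenvalue $\lambda$ of $M$ on this range, an eigenvector $u$, and a nonzero linear functional $\varphi$ on the range with $\varphi M=\lambda\varphi$. Then $w^\top=\varphi\Gamma$ is nonzero and (7) holds. □

## E The exact one-step risk

We use two standard facts. First, let $\xi\sim\mathcal N(0,Q)$ and let $u$ be a smooth Lipschitz vector field. Gaussian integration by parts shows that $\xi^\top Q^{-1}u-\operatorname{div}u$ has mean zero and variance

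$$\mathbb E[u^\top Q^{-1}u]+\mathbb E\operatorname{tr}[(\nabla u)^2]. \tag{19}$$

Second, consider a likelihood that is continuously differentiable in its parameter, with centered scores and Fisher information $F$. Let $\pi$ be a smooth compactly supported prior with finite information $F_\pi$, and suppose $\mathbb E_\pi F$ is finite. The van Trees inequality bounds the Bayes squared error below by $\operatorname{tr}[(\mathbb E_\pi F+F_\pi)^{-1}]$ (Gill & Levit, 1995).

*Proof of Theorem 7.* Fix $\epsilon\in(0,1)$. Constants may depend on the system and on $\epsilon$. Since $B$ is injective, $\mathcal V\asymp1/s$. Both $n$ and $s$ are $N^{o(1)}$. Projecting estimators onto the parameter ball can only reduce their loss. After this projection, events of probability $N^{-c}$ contribute $o(\mathcal V)$ to the risk.

**Upper bound.** Let $G$ solve (10), and let the orthogonal matrix $O$ diagonalize $G^{1/2}B^\top BG^{1/2}$. Use the probes

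$$x=(1-\epsilon)n^{-1/2}G^{1/2}O\varsigma,\qquad\varsigma\in\{-1,1\}^p,$$

each $\lfloor n/2^p\rfloor$ times. Their Gram matrix is $((1-\epsilon)^2-o(1))G$, and each has $\|Bx\|^2\le2(1-\epsilon)^2\log N$. The true displacement $m=(B+D)x$ obeys this bound up to a factor $1+o(1)$.

Let $\mathsf A=\{z:\|f(z)-z\|>1/n\}$. Then $\mathbb P(Z\in\mathsf A)\le n^2\Delta=N^{-1+o(1)}$. Hölder's inequality with $\ell_m$ gives

$$\mathbb P(Z+m\in\mathsf A)\le\mathbb P(Z\in\mathsf A)^\epsilon\exp\Big(\frac{\epsilon\|m\|^2}{2(1-\epsilon)}\Big)\le N^{-\epsilon^2+o(1)}.$$

Outside an event of probability $N^{-c}$, all states in the probe episodes are thus encoded to within $1/n$. Then

$$h(X_1)-Ah(X_0)-BU_0=DVV^\top x+\xi+O(1/n).$$

Regress these residuals on $V^\top x$. Without the last term, least squares has risk $\operatorname{tr}(Q)\mathcal V/((1-\epsilon)^2-o(1))$. Since $V^\top GV\succeq csI$, the last term changes the estimate by $O((ns)^{-1/2})$, which is negligible.

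**A family for the lower bound.** Use (12) with $R^2=2(1+\epsilon)\log N$, and put $\psi=V^\top B^\dagger\tau$. For $T\in\mathbb R^{d\times q}$ with $\|T\|_F\le\rho$, set

$$D=TV^\top,\qquad\Phi_T=\mathrm{id}+T\psi,\qquad g=\Phi_T^{-1},\qquad h=\mathrm{id}.$$

The expectation in (13) is now $N^{-1-\epsilon+o(1)}$. As in Lemma 9, $h$ eventually has accuracy $1/N$. All passive and reset states lie in $\mathbb B_R$ except with probability $N^{-c}$. At a cost of $o(\mathcal V)$, we may therefore report these states in latent coordinates. Adding zero probes, we may also assume that the policy uses exactly $n$ transitions.

Only the conditional law of each probe outcome $X$ now depends on $T$. Its density is $\varphi_Q(\xi)\det(I+T\nabla\psi(X))$, where $\varphi_Q$ is the $\mathcal N(0,Q)$ density and

$$\xi=X+T\psi(X)-AZ_0-BU_0-TV^\top x .$$

Regard $X$ as a function of $\xi$. The score in a direction $\dot T$ is $\xi^\top Q^{-1}u-\operatorname{div}u$, with $u=\dot T(V^\top x-\psi(X))$. Scores of successive transitions are martingale differences, so their variances (19) add.

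**Only the clipped probe is informative.** Let $\bar x$ be the multiple of $x$ with $B\bar x=Bx-\tau(Bx)$. Then

$$\|\bar x\|\le\|x\|,\qquad\|B\bar x\|\le R+1,\qquad\psi(Bx)=V^\top(x-\bar x).$$

In particular, $\sum\|\bar x\|^2\le Cs$. We have $u=\dot T(V^\top\bar x+e)$, where $e=\psi(Bx)-\psi(X)$. Also $\Phi_T(X)-\Phi_T(Bx)=Z_1^0+TV^\top\bar x$, so

$$\|X-Bx\|\le2(\|Z_1^0\|+\rho\|\bar x\|),\qquad \|e\|\le C(\|Z_1^0\|+\rho\|\bar x\|).$$

Call a transition *outer* if $\|Bx\|\ge R/2$ or $\|Z_1^0\|\ge R/8$. For small $\rho$, any other transition has $Bx$ and $X$ in the interior of $\mathbb B_R$, so $e=0$ and $\nabla u=0$. On every transition $\|\nabla u\|\le C\|\dot T\|_F$.

At most $\min\{n,C\mathcal E/R^2\}\le Cs/R^2$ transitions have $\|Bx\|\ge R/2$. The largest of the $n$ values $\|Z_1^0\|^2$ has expectation at most $C\log n$. Therefore, uniformly over $T$ and policies,

$$\mathbb E_T\sum\big(\|e\|^2+\mathbf 1_{\rm outer}\big)\le C\rho^2s+\frac{Cs\log n}{R^2}+Cn\,\mathbb E\big[(1+\|Z\|^2)\mathbf 1\{\|Z\|\ge R/8\}\big]=o(s).$$

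With $G_T=\mathbb E_T\sum\bar x\bar x^\top$, equation (19) bounds the Fisher information in direction $\dot T$ by

$$(1+\epsilon)\operatorname{tr}\big(Q^{-1}\dot T\,V^\top G_TV\,\dot T^\top\big)+o(s)\|\dot T\|_F^2 .$$

**Averaging.** Rescale a fixed smooth prior of finite information to the ball of radius $\rho$. Its information is $O(\rho^{-2})=o(s)$. Hence

$$\mathbb E_\pi F+F_\pi\preceq(V^\top G'V)\otimes Q^{-1},\qquad G'=(1+\epsilon)\mathbb E_\pi G_T+o(s)I .$$

We have $\operatorname{tr}G_T\le\mathcal E$ and $\operatorname{tr}(BG_TB^\top)\le n(R+1)^2$. Thus $G'/((1+\epsilon)^2+o(1))$ is feasible in (10). The van Trees inequality gives

$$\mathfrak R\ge\frac{\operatorname{tr}(Q)\,\mathcal V}{(1+\epsilon)^2+o(1)}.$$

Letting $\epsilon\downarrow0$ in both bounds proves the risk formula.

**The optimal design.** Every feasible $G$ satisfies $\operatorname{tr}(W_\alpha G)\le1$. Put $\overline W_\alpha=(V^\top W_\alpha^{-1}V)^{-1}$. Minimizing $x^\top W_\alpha x$ at a given value of $V^\top x$ shows that

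$$x^\top W_\alpha x\ge x^\top V\overline W_\alpha V^\top x,$$

with equality exactly on $W_\alpha^{-1}S^\perp$. For $\Omega=V^\top GV$, Cauchy–Schwarz gives $\operatorname{tr}(\Omega^{-1})\operatorname{tr}(\overline W_\alpha\Omega)\ge\{\operatorname{tr}\overline W_\alpha^{1/2}\}^2$, with equality when $\Omega$ is proportional to $\overline W_\alpha^{-1/2}$. The problem with the single constraint $\operatorname{tr}(W_\alpha G)\le1$ therefore has value $\{\operatorname{tr}\overline W_\alpha^{1/2}\}^2\le\mathcal V$, and its minimizer has range $W_\alpha^{-1}S^\perp$.

Problem (10) is convex and strictly feasible, so it has Lagrange multipliers. They are not both zero, because the unconstrained infimum is zero. Normalizing them gives an $\alpha$ for which a solution of (10) also solves the problem with one constraint. This proves (11) and the statement about the range. □
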